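\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The Width and Shape of the Scaling Window of Model RB for All Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the width and the shape of the scaling window of model RB in the density parameter $r$, for every fixed arity $k\ge2$, domain exponent $\alpha>0$ and tightness $0<p<1$. For small fixed $\delta$ we prove
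$$r_+(n,\delta)-r_-(n,\delta)=\Theta\Big(\frac{1+v_n}{n\ln n}\Big),$$
where $v_n=n^{(1-\alpha\gamma_2)/2+o(1)}$ is explicit. Inside the window, the probability of satisfiability is asymptotically the tail of the sum of a Gumbel variable and an independent Gaussian variable of variance $v_n^2$. If $\alpha\gamma_1<1$, the whole window lies below $r_{cr}$, at a distance that we find up to a factor $1+o(1)$. Here $\gamma_1,\gamma_2$ are elementary functions of $k$ and $p$. If $\alpha(4\gamma_1-\gamma_2)>1$, the centering of the limit law is explicit as well, and we obtain the same law for the parameter $p$. The proof is a rigorous cavity computation of the number of solution clusters. It covers the parameters for which the second moment method is known to fail.
\end{abstract}
\maketitle

\section{Introduction}

An instance of the constraint satisfaction problem (CSP) consists of variables with finite domains and of constraints, each listing the legal tuples of values for a few of the variables. The instance is satisfiable if some assignment, called a solution, is legal for all constraints. Random instances usually change abruptly from satisfiable to unsatisfiable as constraints are added, and the hardest instances are observed near this change \cite{CKT}.

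The scaling window measures how abrupt the change is at a finite size $n$. Let $r$ be the density of constraints and let $0<\delta<1/2$. Write $r_-(n,\delta)$ for the supremum of the densities with $\Pr(\Sat)\ge1-\delta$, and $r_+(n,\delta)$ for the infimum of those with $\Pr(\Sat)\le\delta$. The window is $W(n,\delta)=(r_-(n,\delta),r_+(n,\delta))$. For random 2-SAT its width is $\Theta(n^{-1/3})$ \cite{BBCKW}. For random $k$-SAT with $k-\log_2n\to\infty$, the number of solutions in the window is asymptotically Poisson \cite{CF,LZ}, and Liu and Zhao \cite{LZ} recently showed that this condition on $k$ is necessary. Limit laws in a window of boundedly many constraints are also known for the symmetric perceptron \cite{SS} and for a model of random integer programs \cite{AAP}.

Model RB, introduced by Xu and Li \cite{XL}, has domains of size $n^\alpha$ and is a standard source of hard instances \cite{XBHL,XL2}. Its threshold $r_{cr}$ was found in \cite{XL} for $\alpha>1/k$ and $k(1-p)\ge1$. Under these conditions Zhao, Xu and Zheng \cite{ZXZ} bounded the two ends of the window; see also \cite{ZZ}. Their bounds are in general polynomially many constraints apart. Liu, Xu and Zhou \cite{LXZ} later located the threshold under weaker conditions, and proved that the plain second moment method cannot go further. To our knowledge, the literature contains neither the order of the width for general parameters nor a limit law in that generality.

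We obtain both, for all fixed $k\ge2$, $\alpha>0$ and $0<p<1$. Variables of unusually low degree can change their values without violating any constraint, so that solutions come in clusters. The mean effect of these variables displaces the window, and the fluctuation of their effect widens it. The two effects have different exponents, and the interval of \cite{ZXZ} measures the displacement rather than the width.

We use the second moment method only for instances with very few variables. We then add variables one at a time, keeping the domain fixed, and follow the logarithm of the number of clusters. The Efron--Stein inequality shows that this logarithm differs from an explicit function of the degrees by an almost deterministic amount. Several ingredients come from earlier work. Counting clusters by adding a variable is the cavity method of statistical physics \cite{MPZ}, and summing the increments in $n$ follows Aizenman, Sims and Starr \cite{ASS}. Clusters in model RB were studied by counting pairs of solutions in \cite{XZLG}. Adding constraints one at a time to well separated solutions, and treating the last survivors as independent, are devices used for the perceptron in \cite{PX,SS}. That fluctuations of local statistics widen a window is an idea of Wilson \cite{W}.

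Section 2 defines the model and recalls the known results. Section 3 states our theorems, Section 4 proves them, and Section 5 lists what remains open.

\section{Model RB}

An instance has $n$ variables, each with domain $[d]$ where $d=n^\alpha$, and $m=\lfloor rn\ln n\rfloor$ independent constraints. Each constraint is generated in two steps.
\begin{enumerate}
\item Its \emph{scope} is a uniformly random set of $k$ variables.
\item Its \emph{table} of legal tuples is a uniformly random subset of $[d]^k$ of size $(1-p)d^k$.
\end{enumerate}
The numbers $d$ and $pd^k$ must be integers, and rounding is visible at our precision. We therefore allow $d=n^\alpha+O(1)$, and we allow $p$ to differ from a constant in $(0,1)$ by $O(n^{-c})$ for some $c>0$. Exponents, and conditions on $p$, refer to this constant. All other formulas use the actual values. We write
$$q=1-p,\qquad L=-\ln q,\qquad r_{cr}=\frac{\ln d}{L\ln n}.$$
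Without rounding, $r_{cr}=-\alpha/\ln(1-p)$. The following results are recalled for comparison and are not used in the proofs.

\begin{theorem}[\cite{XL,LXZ}]
Suppose $(2k-1)\alpha>1$ and $kp\ge L$. Then $\Pr(\Sat)\to1$ for fixed $r<r_{cr}$, and $\Pr(\Sat)\to0$ for fixed $r>r_{cr}$.
\end{theorem}

\begin{theorem}[\cite{ZXZ}]\label{old}
Suppose $\alpha>1/k$ and $kq\ge1$, and let $c_*=\alpha+1-r_{cr}kp$. For small fixed $\delta$, the window is contained in an interval
$$\Big(r_{cr}-\Theta\Big(\frac{n^{\max(c_*,0)}}{n\ln n}\Big),\ r_{cr}+\Theta\Big(\frac1{n\ln n}\Big)\Big).$$
\end{theorem}

\section{Main results}

Let $D$ be a Poisson variable with mean $\Delta=k\ln d/L$, the average degree at $r_{cr}$. Define
$$h_j=1-(1-q^j)^d,\qquad \varphi(j)=\ln\frac{dq^j}{h_j},\qquad b_n=n\,\E\varphi(D),\qquad v_n^2=n\Var\varphi(D).$$
For $i=1,2,3$ put
$$\gamma_i=\begin{cases}k(1-q^i)/L-i&\text{if }kq^i\ge1,\\ (k-1-\ln k)/L&\text{if }kq^i<1.\end{cases}$$
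Lemma \ref{moments} shows that $0<\gamma_1\le\gamma_2<2\gamma_1$ and that
$$b_n=n^{1-\alpha\gamma_1+o(1)},\qquad v_n^2=n^{1-\alpha\gamma_2+o(1)};$$
it also gives the exact orders. Let $\mathcal N$ be standard normal, and let $G$ be independent of it with the Gumbel law $\Pr(G\le z)=\exp(-e^{-z})$.

\begin{theorem}\label{main}
Fix $k\ge2$, $\alpha>0$, $0<p<1$ and $\kappa>0$. There are numbers
\begin{equation}\label{center}
a_n=n\ln d-b_n+O(n^{1-2\alpha\gamma_1+\kappa})
\end{equation}
such that, uniformly in the number $m$ of constraints,
\begin{equation}\label{law}
\Pr(\Sat)=\Pr(a_n+v_n\mathcal N+G>Lm)+o(1).
\end{equation}
If $\alpha(4\gamma_1-\gamma_2)>1$, one can take $a_n=n\ln d-b_n$.
\end{theorem}

\begin{corollary}\label{window}
Fix $k\ge2$, $\alpha>0$, $0<p<1$ and a sufficiently small $\delta>0$. Then
$$r_+(n,\delta)-r_-(n,\delta)=\Theta\Big(\frac{1+v_n}{n\ln n}\Big).$$
Moreover, the following hold.
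\begin{enumerate}
\item[(i)] If $\alpha\gamma_2<1$, the width is $(2z_\delta+o(1))v_n/(Ln\ln n)$, where $\Pr(\mathcal N>z_\delta)=\delta$.
\item[(ii)] If $\alpha\gamma_2\ge1$, the width is $\Theta(1/(n\ln n))$. If $\alpha\gamma_2>1$, then uniformly in $m$,
$$\Pr(\Sat)=1-\exp(-d^nq^me^{-b_n})+o(1).$$
\item[(iii)] If $\alpha\gamma_1<1$, both ends satisfy $r_\pm(n,\delta)=r_{cr}-(1+o(1))b_n/(Ln\ln n)$. Otherwise $r_\pm(n,\delta)=r_{cr}+O(1/(n\ln n))$.
\end{enumerate}
\end{corollary}

\begin{theorem}\label{pthm}
Fix $k\ge2$, $\alpha>0$, $r>0$ and $\kappa>0$. Let $m=\lfloor rn\ln n\rfloor$ and $p_{cr}=1-d^{-n/m}$, and evaluate $b_n,v_n,\gamma_1,\gamma_2$ at $p_{cr}$. Uniformly over $p\in(0,1)$ with $pd^k$ an integer,
$$\Pr(\Sat)=\Pr\Big(v_n\mathcal N+G>b_n+\frac{m(p-p_{cr})}{1-p_{cr}}+e_n(p)\Big)+o(1)$$
for some $e_n(p)=O(n^{1-2\alpha\gamma_1+\kappa})$. If $\alpha(4\gamma_1-\gamma_2)>1$, one can take $e_n(p)=0$.
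\end{theorem}

\begin{remark}
In the range of Theorem \ref{old} we have $1-\alpha\gamma_1=c_*$. When $c_*>0$, the upper end of the window is therefore below $r_{cr}$, and the upper bound in Theorem \ref{old} is not attained. The window then spans at most $n^{c_*/2+o(1)}$ constraints, against $n^{c_*}$ in Theorem \ref{old}. For example, let $k=2$, $\alpha=0.8$ and $p=1/4$. Then $b_n\sim\frac12n^{0.409\ldots}$, $v_n\sim\frac12n^{0.083\ldots}$, and the centering is explicit.
\end{remark}

\section{Proof of the results}

Put $\mu_j=dq^j$ and $y_j=\min(1,\mu_j)$. Let $w(0)=0$ and $w(N)=(p-p^N)/q$ for $N\ge1$. The function $w$ is bounded and nondecreasing, and $w(1)=0$. For $N\sim\Bin(d,q^j)$ we have
$$h_j=\Pr(N\ge1)=\Theta(y_j),\qquad \bar w_j:=\E w(N)=h_{j+1}/q-h_j=\Theta(y_j^2).$$
Consequently
\begin{equation}\label{chi}
\chi(j):=\varphi(j)-\varphi(j+1)=\ln(1+\bar w_j/h_j)\ge0,\qquad 0\le\varphi(j)\le\ln d.
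\end{equation}

\begin{lemma}\label{moments}
We have $0<\gamma_1<k-1$ and $\gamma_1\le\gamma_2<2\gamma_1$. For $i=1,2,3$,
$$d^{\gamma_i}\,\E\varphi(D)^i=\begin{cases}2^{-i}+o(1)&\text{if }kq^i>1,\\2^{-i-1}+o(1)&\text{if }kq^i=1,\\ \Theta((\ln d)^{-1/2})&\text{if }kq^i<1.\end{cases}$$
Also $\Var\varphi(D)\sim\E\varphi(D)^2$. Along any subsequence on which $v_n$ is bounded away from $0$, we have $n\E\varphi(D)^3=o(v_n^3)$.
\end{lemma}

\begin{proof}
The function $\Gamma(\theta)=k(1-q^\theta)/L-\theta$ is strictly concave, with $\Gamma(0)=0$ and $\Gamma'(\theta)=kq^\theta-1$. Its maximum on $[0,i]$ is $\gamma_i$, attained at $\theta_i=\min(i,\ln k/L)$. This gives the inequalities.

The bounds $\mu_j/(1+\mu_j)\le h_j\le1$ and the Bonferroni inequalities give $\varphi(j)=\Theta(\ln(1+\mu_j))$, and $\varphi(j)\sim\mu_j/2$ as $\mu_j\to0$. If $D'$ is Poisson with mean $\Delta q^{\theta_i}$, then
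$$\E\varphi(D)^i=d^{-\Gamma(\theta_i)}\,\E\big[\varphi(D')^i\mu_{D'}^{-\theta_i}\big],$$
and the function inside the last expectation is bounded. If $kq^i>1$, then $\mu_{D'}\to0$ in probability. If $kq^i=1$, then $\mu_{D'}$ tends to $0$ or to $\infty$, each with probability tending to $1/2$. If $kq^i<1$, the function is of order one near $\ln d/L=\E D'+o(1)$ and decays geometrically on both sides, so the local limit theorem applies.

The variance estimate follows from $\gamma_2<2\gamma_1$. If $\alpha\gamma_2<1$, the last claim follows from $\varphi\le\ln d$. Otherwise $v_n$ can stay away from $0$ only if $\alpha\gamma_2=1$ and $kq^2\ge1$, and then $\E\varphi(D)^3=o(\E\varphi(D)^2)$.
\end{proof}

From now on $d$ is the large parameter and the number of variables is allowed to vary. Fix constants
$$c_0=\min\Big(\frac1{10},\frac{\gamma_1L}{5k^2}\Big),\quad c_1=\frac18\min\Big(\frac1\alpha,c_0,\gamma_1\Big),\quad 0<\zeta\le\frac{\min(c_1,2\gamma_1-\gamma_2)}{10}.$$
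Let $n_0=\lceil d^{c_1}\rceil$ and $n_0-1\le n\le2d^{1/\alpha}$. Write $\Phi_{n,m}$ for the random instance with domain $[d]$, $n$ variables and $m$ constraints. Its expected number of solutions is $e^x$, where $x=x(n,m)=n\ln d-Lm$. Our small parameter is
$$\eps=\eps_n=d^\zeta\max(d^{-\gamma_1},1/n).$$
It satisfies $d^{1-k}\le\eps\le d^{-8\zeta}$ and $\eps n\ge d^\zeta$.

A quantity is \emph{negligible} if it is $O(d^{-A})$ for every $A$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. Such complements are discarded from expectations of polynomially bounded variables without comment. We write $\tO(t)$ for a quantity of absolute value at most $d^{o(1)}t$. All estimates are uniform in $n$ and $m$ in the stated ranges.

Put $\Psi=\E\varphi(D)$ and $\beta=\E\chi(D)$, so that $0\le\beta\le\Psi=O(d^{-\gamma_1})$. If $|x|\le2\eps n$, then $km/n=\Delta+O(\eps)$. The degree $D_u\sim\Bin(m,k/n)$ of a variable $u$ is then at most $\ln^2d$ w.o.p., and
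\begin{equation}\label{binpo}
\Pr(D_u=j)=(1+\tO(\eps))\Pr(D=j)\qquad(j\le\ln^2d).
\end{equation}
Hence
\begin{equation}\label{degs}
\E y_{D_u}=O(\eps),\qquad \E\varphi(D_u)=\Psi+\tO(\eps^2),\qquad \E\chi(D_u)=\beta+\tO(\eps^2).
\end{equation}

We first describe the solution space. A variable is \emph{frozen} in a set of solutions if it takes only one value there. The \emph{overlap} of two assignments is the fraction of variables on which they agree. Call an instance \emph{good} if its solutions can be partitioned into \emph{clusters} with two properties:
\begin{enumerate}
\item[(G1)] in each cluster, all but at most $\eps n$ variables are frozen;
\item[(G2)] solutions in different clusters have overlap $s$ with $(s-1/d)^2\le20\eps(1/d+|s-1/d|)$.
\end{enumerate}
Property (G2) implies
\begin{equation}\label{overlap}
(s-1/d)^2=O(\eps/d+\eps^2),\qquad s^{k-1}=O(\eps).
\end{equation}
A good instance stays good when constraints are added.

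\begin{lemma}\label{geometry}
If $|x|\le2\eps n$, then $\Phi_{n,m}$ is good w.o.p.
\end{lemma}

\begin{proof}
\emph{Nearby solutions.} Call a set $U$ of variables \emph{loose} for a solution $\sigma$ if, for every $u\in U$, some change of the value of $u$ alone preserves all constraints whose scopes meet $U$ exactly in $\{u\}$. Unions of loose sets are loose. The set on which another solution differs from $\sigma$ is loose.

Fix $\sigma$ and $U$, with $|U|=t=sn$ and $s\le2c_0$. Let $X_u$ count the scopes that meet $U$ exactly in $\{u\}$, and let $X=\sum_{u\in U}X_u$. Two distinct tuples are both legal with probability at most $q^2$. So, given the scopes, $\sigma$ is a solution with $U$ loose with probability at most
$$q^m\prod_{u\in U}y_{X_u}\le q^m(d^tq^X)^{\theta_1}.$$
The variable $X$ is binomial with mean at least $t(km/n)(1-ks)$. Averaging over the scopes, the expected number of such pairs $(\sigma,U)$ with $|U|=t$ is at most
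\begin{equation}\label{loose}
e^x\big(O(1)\,s^{-1}d^{-\gamma_1+k^2s/L}\big)^t.
\end{equation}
The bracket is log-convex in $s$, and it is $O(d^{-\zeta})$ at $s=\eps$ and at $s=2c_0$. Thus w.o.p. no solution has a loose set of size in $[\eps n,2c_0n]$.

On this event, the union of all loose sets of $\sigma$ of size at most $c_0n$ has size less than $\eps n$. Otherwise some partial union would have size in $[\eps n,2\eps n]$. So being within distance $c_0n$ is an equivalence relation on solutions, and its classes satisfy (G1).

\emph{Distant solutions.} Call the scopes \emph{sparse} if every set of $t=sn\le(1-c_0)n$ variables contains at most $(1-c_0/2)sm$ scopes. The number of scopes in a given set is dominated by $\Bin(m,s^2)$. By the Chernoff bound it is too large with probability $\exp(-\Omega(ms\ln(e/s)))$. There are at most $\exp(ns\ln(e/s))$ sets of this size, and $m/n=\Theta(\ln d)$. Hence the scopes are sparse w.o.p.

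Given sparse scopes, the expected number of ordered pairs of solutions that agree on exactly $t$ variables, $1\le t\le(1-c_0)n$, is at most
\begin{equation}\label{far}
d^{2n-t}\binom nt q^{2m-(1-c_0/2)sm}\le e^{2x}\big(O(1)\,s^{-1}d^{-c_0/2}\big)^t.
\end{equation}
This excludes $\ln^{-2}d\le s\le1-c_0$ w.o.p.

For $s\le\ln^{-2}d$ we average over the scopes too. Two assignments that agree on a random scope with probability $\pi$ both satisfy a random constraint with probability
\begin{equation}\label{pair}
q^2+pq\,\frac{\pi-d^{-k}}{1-d^{-k}},
\end{equation}
and here $\pi\le s^k$. Put $\eta=|s-1/d|$. By Bernstein's inequality for $\Bin(n,1/d)$, the expected number of pairs of solutions with overlap $s$ is at most
$$2\exp\Big(2x-\frac{n\eta^2}{2(1/d+\eta)}+O\big(n\ln d\cdot\eta(1/d+\eta)^{k-1}\big)\Big).$$
Suppose $\eta^2>20\eps(1/d+\eta)$. Then $d^{-k/2}\le\eta\le\ln^{-2}d$, and so $(1/d+\eta)^k\ln d=o(\eta)$. The bound is therefore at most $e^{-\eps n}$, which proves (G2).
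\end{proof}

For any instance $\Phi$, let $K(\Phi)$ be the largest size of a set of solutions whose pairwise overlaps are below $1/2$. For a good instance this is the number of clusters. If we add constraints, and possibly one variable, to a good instance, the new value of $K$ is the number of old clusters that contain an extendable solution. Define
$$B=\exp(\ln^3d),\qquad F(\Phi)=\ln(B+K(\Phi)),\qquad f(n,m)=\E F(\Phi_{n,m}).$$

In a good instance, fix a representative $\sigma_C$ in each cluster $C$. Let $C_u$ and $C_e$ be the projections of $C$ to a variable $u$ and to a scope $e$. We write $\langle\cdot\rangle$ for the average over one or several independent uniform clusters. Put
$$\psi_u=\langle w(|C_u|)\rangle,\qquad z_u=\big\langle\one\{|C_u|=|C'_u|=1\}\,(\one\{C_u=C'_u\}-1/d)\big\rangle.$$
Both are set to $0$ if the instance is not good or has no solution. We have $\avg_u\psi_u=O(\eps)$ by (G1). We also have $0\le z_u\le1$, since $z_u$ is the squared norm of an average of centered indicator vectors.

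A fixed set of $N$ tuples is entirely illegal in a random table with probability $p_N=\prod_{i<N}(pd^k-i)/(d^k-i)$. These numbers satisfy $p_1=p$, $p_{N+N'}\le p_Np_{N'}$ and $p_N=p^N+O(d^{-k})$, uniformly in $N$. The next lemma compares tables with \emph{independent tables}, in which each tuple is legal independently with probability $q$. Expectation for independent tables is written $\E_0$.

\begin{lemma}\label{compare}
Fix at most $2d$ tuples in each of $j\le\ln^2d$ tables. If $0\le g\le d$ depends only on which of these tuples are legal, then
$$(1-\tO(\eps))\E_0g-\exp(-\tfrac12\ln^4d)\le\E g\le(1+\tO(\eps))\E_0g.$$
\end{lemma}

\begin{proof}
Let $M=d^k$. For one table, a pattern with $i$ legal tuples among $t\le2d$ has likelihood ratio
$$\frac{\Pr(\Bin(M-t,q)=qM-i)}{\Pr(\Bin(M,q)=qM)}.$$
By Stirling's formula this is always at most $1+O(d/M)$, and it is at least $1-O(d\ln^4d/M)$ if $|i-qt|\le\sqrt d\ln^2d$. By Hoeffding's inequality, the latter condition fails for an independent table with probability at most $2\exp(-\ln^4d)$. Multiply over the tables and use $d/M\le\eps$.
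\end{proof}

We now carry out the cavity computation. Fix a good instance $\Phi^\circ$ on $n-1$ variables with $K^\circ\ge B$ clusters. Attach a new variable $u$ by $j\le\ln^2d$ independent random constraints containing $u$. For a cluster $C$ of $\Phi^\circ$, let $A(C)$ be the set of values of $u$ that extend some solution in $C$. Define
$$H=\langle\one\{A(C)\ne\emptyset\}\rangle,\qquad \bar H=\E[H\mid\text{new scopes}],\qquad V=\langle w(|A(C)|)\rangle,$$
$$\Xi=\big\langle\one\{|A(C)|=|A(C')|=1\}\,(\one\{A(C)=A(C')\}-1/d)\big\rangle.$$
The new instance has $K=HK^\circ$. If it is good and $H>0$, it has $\psi_u=V/H$ and $z_u=\Xi/H^2$.

\begin{lemma}\label{cavity}
With respect to the new constraints, the following hold.
\begin{enumerate}
\item[(a)] For fixed $\nu>0$, $H\ge d^{-\nu}y_j$ w.o.p. For fixed $\ell$, $\E H^\ell=O(y_j^\ell)$.
\item[(b)] Write $H=h_j(1+\eta_1)$ and $V=\bar w_j(1+\eta_2)$. Then $\E\eta_i=\tO(\eps)$ and $\E\eta_i^2=\tO(\eps)$ for $i=1,2$.
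\item[(c)] $\E\Xi=\tO(\eps y_j^2)$.
\item[(d)] $\bar H=\Omega(y_j)$ for every choice of scopes, and
$$\E\ln\bar H=\ln h_j+(k-1)j\avg_{u'}\ln(1+\psi_{u'}(\Phi^\circ))+\tO(\eps^2+\eps y_j).$$
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a fixed number of clusters. Call a new constraint \emph{irregular} for them if one of its $k-1$ old variables is not frozen in one of the clusters, or if two of the representatives agree on all its old variables. In a regular constraint, each cluster examines just $d$ tuples, one for each value of $u$, and different clusters examine disjoint sets of tuples.

Let $J$ be the number of irregular constraints. For distinct clusters, $J\sim\Bin(j,O(\eps))$ by (G1) and \eqref{overlap}. Hence, for each constant $z\ge1$,
\begin{equation}\label{J}
\E[z^J\one\{J\ge1\}]=\tO(\eps).
\end{equation}
Tuples of clusters with a repetition have total weight $O(1/B)$. This is smaller than every fixed power of $q^j/d$, so they do not affect the estimates below.

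(a) Deleting the irregular constraints gives, for each value $a$,
$$\E\langle\one\{a\in A(C)\}\rangle^\ell\le\E\langle q^{\ell(j-J)}\rangle=O(q^{\ell j}).$$
Summing over $a$ with Minkowski's inequality, and using $H\le1$, gives the moment bound.

For the lower bound, put $q_-=q-d^{-1/2}$ and $t=q_-^j\sim q^j$. The new tables can be coupled so that w.o.p. they contain independent tables of density $q_-$. Use these smaller tables and condition on the scopes. Let $\mathcal S_a$ be the set of clusters whose representative is extended by the value $a$. The sets $\mathcal S_a$ are independent. Each contains a given cluster with probability $t$, and
$$\E(|\mathcal S_a|/K^\circ)^2\le t^2Q,\qquad Q=\langle q_-^{-J(C,C')}\rangle.$$
By Jensen's inequality and \eqref{J}, every fixed moment of $Q$ is bounded. Thus $Q\le d^{\min(\nu,1)/2}$ w.o.p.

Reveal the sets $\mathcal S_a$ in turn. As long as their union covers at most half of the clusters, the next set covers a new fraction at least $t/4$ with probability at least $1/(16Q)$, by the Paley--Zygmund inequality. The Chernoff bound gives $H\ge\min(1/2,dt/(128Q))$ with probability at least $1-\exp(-d/(128Q))$.

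(b) Let $g(N)$ be $\one\{N\ge1\}$ or $w(N)$, and let $\bar g_j=\E g(\Bin(d,q^j))$. Using only the representative of each cluster, Lemma \ref{compare} gives
$$\E\langle g(|A(C)|)\rangle\ge(1-\tO(\eps))\bar g_j.$$
For a pair of clusters, delete the irregular constraints and apply Lemma \ref{compare} again. Since $\bar g_{j-J}=O(q^{-2J}\bar g_j)$, we get from \eqref{J}
$$\E\langle g(|A(C)|)\rangle^2\le(1+\tO(\eps))\E\langle\bar g_{j-J}^2\rangle\le(1+\tO(\eps))\bar g_j^2.$$
The two inequalities imply (b).

(c) Fix a pair $C,C'$ and the scopes. Suppose $J=0$. Apply one uniformly random permutation of the values of $u$ to the tuples examined by $C$, in all new tables at once. This preserves the law of the tables, permutes $A(C)$ and fixes $A(C')$. So the term of this pair in $\Xi$ has mean zero. If $J\ge1$, its mean is at most the probability that both sets are nonempty, which is $O(q^{-2J}y_j^2)$. Now use \eqref{J}.

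(d) Let $h_j^*$ be the probability that one fixed solution of $\Phi^\circ$ extends, and let $N$ be its number of extensions. Apply Lemma \ref{compare} to $\one\{N\ge1\}$ if $\mu_j\ge1$, and to $(N-1)_+$ if $\mu_j<1$. Since $\E N=\E_0N=\mu_j$ and $\E_0(N-1)_+\le\mu_j^2$, we obtain
$$h_j^*=h_j(1+\tO(\eps y_j)).$$

The new scopes have $(k-1)j$ positions filled by old variables. Let $I$ be the number of positions whose variable is not frozen in $C$. Let $P_C$ be the probability, given the scopes, that $A(C)\ne\emptyset$. Then
$$h_j^*\le P_C\le h^*_{j-I}\le q^{-I}h_j^*,$$
and in particular $\bar H\ge h^*_j$. If $I\le1$, then
$$P_C/h_j^*=1+\sum_{u'}w^*(|C_{u'}|),$$
where the sum runs over the positions, and $w^*$ is a bounded nonnegative function depending on $j$, with $w^*(1)=0$. If the one unfrozen variable has $N$ values, each value of $u$ lies in $A(C)$ with probability $q^{j-1}(1-p_N)$, and each pair of values with probability $O(q^{2j})$. The Bonferroni inequalities give $w^*(N)=w(N)+O(y_j+d^{-k})$.

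Put $\psi^*_{u'}=\langle w^*(|C_{u'}|)\rangle$. Since $\E[Iq^{-I}\one\{I\ge2\}]=\tO(\eps^2)$, the numbers $\bar H/h^*_j$ and $1+\sum\psi^*_{u'}$ differ by $\tO(\eps^2)$ in $L^1$. Both are at least $1$, so the same holds for their logarithms. Next,
$$\ln\Big(1+\sum\psi^*_{u'}\Big)=\sum\ln(1+\psi^*_{u'})+O\Big(\sum\psi^*_{u'}\psi^*_{u''}\Big),$$
where the last sum is over pairs of distinct positions and has mean $\tO(\eps^2)$. Finally, $\avg_{u'}|\psi^*_{u'}-\psi_{u'}|=O(\eps y_j+\eps^2)$ by (G1).
\end{proof}

Let $(\Phi_{n,m})_m$ be obtained by adding constraints one at a time. When $n$ is understood, write $K_m$ and $F_m$ for the values of $K$ and $F$, and put
$$\xi_m=F_{m+1}-\ln(B+qK_m).$$

\begin{lemma}\label{rough}
Suppose $|x|\le\eps n$.
\begin{enumerate}
\item[(a)] W.o.p., deleting from $\Phi_{n,m}$ any one constraint, or any one variable with its constraints, increases $F$ by an amount between $0$ and $O(\ln^2d)$.
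\item[(b)] $\E\xi_{m-1}^2=\tO(\eps)$.
\item[(c)] For fixed $\nu>0$, $|F_m-f(n,m)|\le d^\nu\sqrt{\eps n}$ w.o.p.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $D_u=j$, deleting $u$ leaves a copy $\Phi^\circ$ of $\Phi_{n-1,m-j}$, which is good w.o.p. If $K^\circ\ge B$, Lemma \ref{cavity}(a) gives $K^\circ\ge K\ge K^\circ q^j/d$ w.o.p. If $K^\circ<B$, then $F$ changes by at most $\ln2$. Deleting only one constraint containing $u$ gives a value between $K$ and $K^\circ$.

(b) Condition on a good $\Phi_{n,m-1}$. A cluster survives the next constraint with probability at least $q$. By (G1) and \eqref{overlap}, any $\ell$ distinct clusters all survive it with probability $q^\ell+O(\eps)$, for fixed $\ell$. Thus $\omega=(K_m-qK_{m-1})/(B+qK_{m-1})$ has conditional second moment $O(\eps)$. We have $\xi_{m-1}=\ln(1+\omega)$. Now, if $-1<\omega\le p/q$ and $\ln(1+\omega)\ge-O(\ln^2d)$, then
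\begin{equation}\label{log}
|\ln(1+\omega)|=\tO(|\omega|),\qquad|\ln(1+\omega)-\omega|=\tO(\omega^2).
\end{equation}
By (a) this applies w.o.p. So for each fixed $\ell$,
\begin{equation}\label{xinorm}
\big\|\E[\xi_{m-1}^2\mid\Phi_{n,m-1}]\big\|_\ell=\tO(\eps),\qquad\|\xi_{m-1}\|_{2\ell}=\tO(1).
\end{equation}

(c) Let $X_1,\dots,X_m$ be the martingale differences of $F_m$ for the filtration $(\mathcal F_i)$ that reveals the constraints. The Burkholder--Rosenthal inequality \cite{Bu} states that
$$\Big\|\sum X_i\Big\|_{2\ell}=O\Big(\Big\|\sum\E[X_i^2\mid\mathcal F_{i-1}]\Big\|_\ell^{1/2}+\Big(\sum\E X_i^{2\ell}\Big)^{1/(2\ell)}\Big).$$
Let $\xi^{(i)}$ be defined as $\xi_{m-1}$, with the $i$th constraint added last. Then $F_m-\xi^{(i)}$ does not depend on that constraint, so $X_i=\E[\xi^{(i)}\mid\mathcal F_i]-\E[\xi^{(i)}\mid\mathcal F_{i-1}]$. By \eqref{xinorm} and Jensen's inequality, the right side above is $\tO(\sqrt{\eps n}+n^{1/(2\ell)})$. Let $\ell$ be large and apply Markov's inequality.
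\end{proof}

Put $\lambda=d^{\zeta/4}\sqrt{\eps n}$, so that $\ln^3d=o(\lambda)$ and $\lambda=o(\eps n)$. Call a pair $(n,m)$ \emph{rich} if $|x|\le\eps n$ and $f(n,m)\ge\lambda$. By Lemma \ref{rough}(c), a rich pair has $K\ge B^2$ w.o.p. For such pairs we can identify the increments of $F$.

\begin{lemma}\label{local}
If $(n,m)$ is rich, then for each variable $u$ of $\Phi_{n,m}$,
$$\E\big(\ln(1+\psi_u)-\chi(D_u)\big)^2=\tO(\eps^2),\quad\E\ln(1+\psi_u)=\beta+\tO(\eps^2),\quad\E z_u=\tO(\eps).$$
\end{lemma}

\begin{proof}
Condition on $D_u=j$ and on the instance $\Phi^\circ$ left by deleting $u$. Lemma \ref{cavity} applies w.o.p., since $K^\circ\ge K$. Put $\bar\psi=\bar w_j/h_j=O(y_j)$. Then
$$\frac VH-\bar\psi=\bar\psi\,\frac{\eta_2-\eta_1}{1+\eta_1}=\bar\psi\Big(\eta_2-\eta_1-\frac{\eta_1(\eta_2-\eta_1)}{1+\eta_1}\Big).$$
For each $\nu>0$ we have $1+\eta_1\ge d^{-\nu}$ w.o.p. The exceptional event contributes negligibly, by the Cauchy--Schwarz inequality and the boundedness of $V/H$. So, up to negligible terms, $V/H-\bar\psi$ has mean $\tO(\eps y_j)$ and second moment $\tO(\eps y_j^2)$. By Taylor's formula and \eqref{chi}, the same holds for $\ln(1+V/H)-\chi(j)$. Average over $j$ using \eqref{degs}. The last claim follows from $z_u=\Xi/H^2$, $\Xi\ge0$ and Lemma \ref{cavity}(a),(c).
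\end{proof}

Let $Y_m=\sum_u\varphi(D_u)$, with the degrees taken in $\Phi_{n,m}$. Write $\Var_R$ for the variance over the table $R$ of the last constraint, with everything else fixed.

\begin{lemma}\label{edge}
If $(n,m)$ and $(n,m+1)$ are rich, then
\begin{enumerate}
\item[(a)] $\E\Var_RF_{m+1}=\tO(\eps^2)$;
\item[(b)] $f(n,m+1)-f(n,m)=-L+k\beta+\tO(\eps^2)$;
\item[(c)] $\Var(F_{m+1}+Y_{m+1})=\tO(n\eps^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e$ be the scope of the last constraint, and let clusters refer to $\Phi_{n,m}$. The surviving fraction is $S=K_{m+1}/K_m=\langle\one\{C_e\cap R\ne\emptyset\}\rangle$. Its mean over $R$ is $\bar S=\langle1-p_{|C_e|}\rangle\ge q$. We claim that
\begin{equation}\label{noise}
\E\Var_RS=\tO(\eps^2).
\end{equation}
Write
$$S=\langle\one\{\sigma_C|_e\in R\}\rangle+\langle\one\{|C_e|>1,\ C_e\cap R\ne\emptyset\}\rangle-\langle\one\{|C_e|>1,\ \sigma_C|_e\in R\}\rangle.$$
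The events that $R$ meets two disjoint sets are negatively correlated, as $p_{N+N'}\le p_Np_{N'}$. So each of the last two terms has variance at most
$$\langle\one\{|C_e|>1,\ |C'_e|>1,\ C_e\cap C'_e\ne\emptyset\}\rangle.$$
Let $C\neq C'$. For this event to occur, either $e$ contains two variables that are unfrozen in $C$ or $C'$, or it contains one such variable and the representatives agree on the other $k-1$. By (G1) and \eqref{overlap}, a random $e$ does so with probability $O(\eps^2)$. Pairs $C=C'$ have negligible weight.

For the first term, let $s$ be the overlap of $\sigma_C$ and $\sigma_{C'}$. By \eqref{pair}, its variance averaged over $e$ is at most $\langle s^k\rangle-d^{-k}$. For $C\ne C'$, by \eqref{overlap} and $d^{1-k}\le\eps$,
$$s^k-d^{-k}-kd^{1-k}(s-1/d)=O\big(d^{2-k}(s-1/d)^2+|s-1/d|^k\big)=O(\eps^2).$$
Also $\langle s\rangle-1/d\le\avg_uz_u+2\eps$, and this bound has mean $\tO(\eps)$ by Lemma \ref{local}. This proves \eqref{noise}.

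Put $\omega=(K_{m+1}-\bar SK_m)/(B+\bar SK_m)$. Then $\E\omega=0$ and $\E\omega^2=\tO(\eps^2)$, and
$$F_{m+1}-F_m=\ln\bar S+\ln(1+\omega)+O(B/K_m).$$
By \eqref{log}, the mean and the second moment of $\ln(1+\omega)$ are $\tO(\eps^2)$. This proves (a).

If at most one variable of $e$ is unfrozen in $C$, then $(1-p_{|C_e|})/q=1+\sum_{u\in e}w(|C_u|)$, up to an error $O(d^{-k})$ that occurs only when there is such a variable. Two unfrozen variables occur with probability $O(\eps^2)$. Taking logarithms as in Lemma \ref{cavity}(d) gives
$$\ln\bar S=-L+\sum_{u\in e}\ln(1+\psi_u)+\mathrm{err},$$
where $\mathrm{err}$ is bounded and $\E|\mathrm{err}|=O(\eps^2)$. Now (b) follows from Lemma \ref{local}.

Since $Y_{m+1}-Y_m=-\sum_{u\in e}\chi(D_u)$, the same lemma gives
$$\E\big(F_{m+1}+Y_{m+1}-(F_m+Y_m-L)\big)^2=\tO(\eps^2).$$
The Efron--Stein inequality \cite[Section 3.1]{BLM} states that a function $Z$ of independent inputs satisfies $\Var Z\le\sum_i\E(Z-Z_i)^2$ whenever $Z_i$ does not depend on the $i$th input. By the symmetry of the $m+1=\tO(n)$ constraints, (c) follows.
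\end{proof}

\begin{lemma}\label{vertex}
Suppose that $(n,m-1)$, $(n,m)$ and all $(n-1,m-j)$ with $0\le j\le\ln^2d$ are rich. Then, with $D_u\sim\Bin(m,k/n)$,
$$f(n,m)=\E f(n-1,m-D_u)+\ln d-Lkm/n-\Psi+(k-1)\beta km/n+\tO(\eps^2).$$
\end{lemma}

\begin{proof}
Let $\mathcal G$ reveal all of $\Phi_{n,m}$ except the tables of the constraints containing $u$. Put $X=(B+K^\circ H)/(B+K^\circ\bar H)$, so that $\E[X\mid\mathcal G]=1$. W.o.p. $K^\circ\ge B^2$ and $D_u\le\ln^2d$, and we restrict to this event and to good $\Phi^\circ$. Then, up to a negligible term,
$$F(\Phi_{n,m})=F(\Phi^\circ)+\ln\bar H+\ln X.$$
By Lemma \ref{cavity}(d), Lemma \ref{local} and \eqref{degs},
$$\E\ln\bar H=\E[\ln h_{D_u}+(k-1)\beta D_u]+\tO(\eps^2).$$
Since $\ln h_j=\ln d-Lj-\varphi(j)$, it remains to show that $\E\ln X=\tO(\eps^2)$.

Let $X'$ be a conditionally independent copy of $X$. Jensen's inequality gives $\E\ln X\le0\le\E X\ln X$, and so
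$$0\le-2\E\ln X\le\E(X-X')(\ln X-\ln X')\le\E\big[\max(X,X')(\ln X-\ln X')^2\big].$$
All fixed moments of $X$ are bounded, by Lemma \ref{cavity}(a),(d), and $\ln X$ is polynomially bounded. Hence the right side is $\tO(\E\Var(F\mid\mathcal G))$, up to a negligible term. Apply the Efron--Stein inequality to the tables at $u$, and then average over $u$. Each constraint is counted for $k$ of the $n$ variables, so Lemma \ref{edge}(a) gives
$$\E\Var(F\mid\mathcal G)\le\frac{km}n\,\E\Var_RF_m=\tO(\eps^2).\qedhere$$
\end{proof}

The last two lemmas assume richness. The following induction supplies it. Let $m(n)$ be the integer with $\eps n/2\le x(n,m(n))<\eps n/2+L$.

\begin{lemma}\label{mean}
For $n_0\le n\le2d^{1/\alpha}$, the pair $(n,m(n))$ is rich. Every rich pair $(n,m)$ in this range satisfies
$$f(n,m)=x(n,m)-n\Psi+O(nd^{3\zeta-2\gamma_1})+o(1).$$
\end{lemma}

\begin{proof}
Define
$$\mathcal E(n,m)=f(n,m)-x(n,m)+n\Psi-\beta(km-n\Delta),$$
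and note that $\beta(km-n\Delta)=O(n\eps^2)$. Under the hypotheses of Lemmas \ref{edge} and \ref{vertex} respectively, substitution gives
\begin{align}
\mathcal E(n,m+1)-\mathcal E(n,m)&=\tO(\eps^2),\label{stepm}\\
\mathcal E(n,m)-\E\,\mathcal E(n-1,m-D_u)&=\beta(\Delta-km/n)+\tO(\eps^2)=\tO(\eps^2).\label{stepn}
\end{align}

\emph{The base case.} Let $n=n_0$ and $m=m(n)$, so that $x\sim d^\zeta/2$. Let $Z$ count all solutions, and let $Z^*$ count those with no other solution within distance $c_0n$. By \eqref{loose},
$$\E(Z-Z^*)\le e^x\sum_{t\ge1}(O(nd^{-\gamma_1/2}))^t=o(e^x).$$
Given any scopes, $Z$ has mean $e^x$. Given sparse scopes, \eqref{far} shows that the second moment of $Z^*$ is at most
$$e^x+e^{2x}\Big(1+\sum_{t\ge1}(O(nd^{-c_0/2}))^t\Big)=(1+o(1))e^{2x},$$
where the term $1$ accounts for pairs that agree nowhere. Thus $Z^*/e^x$ and $Z/e^x$ tend to $1$ in probability. In a good instance $Z^*\le K\le Z$, so $F_m-x\to0$ in probability.

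As $F_m\ge0$, it follows that $(n,m)$ and $(n,m-1)$ are rich. Lemma \ref{edge}(c) gives $\Var(F_m+Y_m)=o(1)$, and $\E Y_m=o(1)$ by \eqref{degs}. Hence $f(n,m)=x+o(1)$, and $\mathcal E(n_0,m(n_0))=o(1)$.

\emph{The induction.} We show, for all large $d$, that
\begin{equation}\label{ind}
|\mathcal E(n,m(n))|\le|\mathcal E(n_0,m(n_0))|+d^\zeta\sum_{n_0<i\le n}\eps_i^2.
\end{equation}
The right side is $O(nd^{3\zeta-2\gamma_1})+o(1)$, which is $o(\eps n)$. Also $n\Psi=o(\eps n)$. So \eqref{ind} implies $f(n,m(n))=(1/2+o(1))\eps n$, uniformly in $n$.

Suppose \eqref{ind} holds for $n-1$. By Lemma \ref{rough}(a) and monotonicity in $m$, adding a constraint or a variable lowers $f$ by at most $\tO(1)$. Therefore all pairs $(n-1,m)$ and $(n,m)$ with $|m-m(n-1)|\le\ln^3d$ have $f\ge\eps n/4$ and are rich. Since $m(n)-m(n-1)=O(\ln d)$, one use of \eqref{stepn} and $O(\ln^2d)$ uses of \eqref{stepm} give
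$$\mathcal E(n,m(n))-\mathcal E(n-1,m(n-1))=\tO(\eps^2).$$
The implied bound is uniform in $n$, so \eqref{ind} follows for $n$.

Finally, if $(n,m)$ is rich, so are all pairs between it and $(n,m(n))$. There are $O(\eps n)$ of them, and \eqref{stepm} completes the proof.
\end{proof}

We now return to the value of $n$ in the theorems, for which $d=n^\alpha+O(1)$. Lemma \ref{moments} and the choice of $\zeta$ give
\begin{equation}\label{small}
n\eps^2\le d^{-6\zeta}(1+v_n^2).
\end{equation}

\begin{lemma}\label{clt}
Suppose $|x|\le\eps n$. Along a subsequence on which $v_n/(1+v_n)\to\rho$, the variable $(Y_m-\E Y_m)/(1+v_n)$ converges in law to $\rho\mathcal N$.
\end{lemma}

\begin{proof}
Let $Y'$ be the sum of $\varphi$ over $n$ independent Poisson variables of mean $km/n$. The estimate \eqref{binpo} holds for these variables too. So the claim holds for $Y'$, by Lemma \ref{moments} and Lyapunov's theorem if $\rho>0$, and by Chebyshev's inequality if $\rho=0$. By \eqref{small}, it suffices to find a coupling with $\E|Y_m-Y'|=\tO(\eps\sqrt n)$.

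Realize the Poisson variables as the loads of $n$ bins receiving a Poisson number of uniform balls, with mean $km$. Change the number of balls to exactly $km$. This involves $\tO(\sqrt n)$ balls in expectation, and at most $n$ w.o.p. Next split the balls into $m$ blocks of size $k$, remove the blocks with a repeated bin, and replace them by fresh random scopes. W.o.p. this involves at most $\ln^2d$ blocks. The final loads are distributed as the degrees of $\Phi_{n,m}$.

At each stage, compare both configurations with the part that they share. Condition on the numbers of balls and on which blocks are removed. Each further ball then falls into a uniform bin, independent of the shared part. By \eqref{chi}, it changes the sum by at most $\varphi$ of the shared load of that bin. This load is binomial with mean at least $\Delta-2$. Since $\varphi(j)=O(\mu_j^{\theta_1})$, the expected change is $O(d^{-\gamma_1})=O(\eps)$ for each ball.
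\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\zeta$ so small that $3\alpha\zeta\le\kappa$. Let $m_1$ be the largest $m$ with $f(n,m)\ge\lambda$. Lemma \ref{mean} gives $m_1\ge m(n)$, and $f\le\ln(B+e^x)$ gives $x(n,m_1)>0$. Thus $(n,m_1)$ and $(n,m_1-1)$ are rich. By Lemma \ref{rough}, $f(n,m_1)=\lambda+\tO(1)$ and $\lambda/2\le F_{m_1}\le2\lambda$ w.o.p. Put
$$a_n=f(n,m_1)+Lm_1.$$
By Lemma \ref{mean}, this satisfies \eqref{center} up to a term $o(1)$. That term can be dropped at the end, because $G$ has a bounded density. By Lemma \ref{edge}(c) and \eqref{small},
\begin{equation}\label{fluct}
F_{m_1}+Lm_1=a_n-(Y_{m_1}-\E Y_{m_1})+o_P(1+v_n),
\end{equation}
where $o_P(t)$ denotes a variable whose ratio to $t$ tends to $0$ in probability.

Let $\tau$ be the first $m\ge m_1$ with $K_m\le B^3$, and let $m_2=m_1+\lceil3\lambda/L\rceil$. We have $|x|\le\eps n$ throughout $[m_1,m_2]$. By Lemma \ref{rough}(b),
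$$\sum_{m_1\le m<m_2}\E|\xi_m|=\tO(\lambda\sqrt\eps)=\tO(d^{\zeta/4}\eps\sqrt n).$$
This is $o(\lambda)$, and it is $o(1+v_n)$ by \eqref{small}. For $m_1\le m<\tau$ we have $F_{m+1}=F_m-L+\xi_m+O(B^{-2})$. Since $F_{m_1}\le2\lambda$ and $F_{m_2}\ge0$, it follows that $m_1<\tau\le m_2$ with probability $1-o(1)$.

Lemma \ref{rough}(a) then gives $B^2\le K_\tau\le B^3$, so $F_\tau=\ln K_\tau+o(1)$. Summing the increments and using \eqref{fluct}, we get
\begin{equation}\label{T}
T:=\ln K_\tau+L\tau=a_n-(Y_{m_1}-\E Y_{m_1})+o_P(1+v_n).
\end{equation}

Condition on $\tau$ and on $\Phi_{n,\tau}$, which we may assume good with $B^2\le K_\tau\le B^3$. The later constraints are independent of these data. Fix $\ell$ distinct clusters, and let $0\le t\le4L^{-1}\ln^3d$. If all these clusters survive $t$ further constraints, then each survives each constraint separately. This has probability $(q^\ell+O(\eps))^t$. Conversely, all their representatives survive with probability at least $(q^\ell-O(d^{-k}))^t$.

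Since $\eps t\to0$, the $\ell$th factorial moment of $K_{\tau+t}$ is $(1+o(1))(K_\tau q^t)^\ell$. Therefore
$$\Pr(K_{\tau+t}=0\mid\tau,\Phi_{n,\tau})=\exp(-K_\tau q^t)+o(1),$$
uniformly. Indeed, along a subsequence $K_\tau q^t$ tends to $0$, to $\infty$ or to a positive number, and we use Markov's inequality, Chebyshev's inequality or Poisson convergence respectively. By monotonicity the estimate extends to negative $t$ and to larger $t$. Taking $t=m-\tau$ and averaging, we obtain uniformly in $m$
$$\Pr(\Sat)=1-\E\exp(-e^{T-Lm})+o(1)=\Pr(T+G>Lm)+o(1),$$
with $G$ independent of $T$.

Pass to any subsequence on which $v_n/(1+v_n)\to\rho$. By \eqref{T} and Lemma \ref{clt}, both $(T+G-a_n)/(1+v_n)$ and $(v_n\mathcal N+G)/(1+v_n)$ converge in law to $\rho\mathcal N+(1-\rho)G$. This law is continuous, so the distribution functions converge uniformly. This proves \eqref{law}.

If $\alpha(4\gamma_1-\gamma_2)>1$, then $1-2\alpha\gamma_1<(1-\alpha\gamma_2)/2$. For small $\kappa$ the error in \eqref{center} is then $o(1+v_n)$, and it can be dropped.
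\end{proof}

\begin{proof}[Proof of Corollary \ref{window}]
Let $t_+$ and $t_-$ be the numbers that $v_n\mathcal N+G$ exceeds with probabilities $\delta$ and $1-\delta$. By Theorem \ref{main},
$$Ln\ln n\cdot r_\pm(n,\delta)=a_n+t_\pm+o(1+v_n)+O(1),$$
where the term $O(1)$ comes from rounding $m$ and does not depend on $\delta$. We have $t_\pm=O(1+v_n)$, and $(t_+-t_-)/(1+v_n)$ exceeds any given constant if $\delta$ is small. This gives the order of the width.

If $\alpha\gamma_2<1$, then $v_n\to\infty$ and $t_\pm\sim\pm z_\delta v_n$, which gives (i). If $\alpha\gamma_2\ge1$, then $v_n=O(1)$. If $\alpha\gamma_2>1$, then $v_n\to0$ and $\alpha(4\gamma_1-\gamma_2)>1$, which gives (ii). For (iii), take $\kappa$ small. If $\alpha\gamma_1<1$, then $1+v_n$ and the error in \eqref{center} are $o(b_n)$. Otherwise all these quantities, and $b_n$, are $O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pthm}]
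We may assume that $\kappa$ is small. Fix a small $c>0$, and first let $|p-p_{cr}|\le n^{-c}$. Theorem \ref{main} applies to every sequence of such $p$, and hence uniformly.

With $N\sim\Bin(d,q^j)$, the derivative of $\varphi(j)$ in $\ln q$ is $j\Pr(N\ge2)/\Pr(N\ge1)=O(j\varphi(j))$. The derivative of $\ln\Pr(D=j)$ is $O(j+\ln d)$. So moving from $p_{cr}$ to $p$ multiplies $b_n$ and $v_n$ by $1+\tO(|p-p_{cr}|)$, up to negligible terms. Put $t=m(p-p_{cr})/(1-p_{cr})$. Then
$$Lm-a_n=b_n+t+\tO\big((t^2+b_n|t|)/n\big)+O(n^{1-2\alpha\gamma_1+\kappa})+o(1).$$
If $|t|\le(1+b_n)\ln n$, the first error term is absorbed by the other two, and the claim follows. For larger $|t|$, the error terms, $b_n$ and $1+v_n$ are all $o(|t|)$. Both sides of the claim, with $e_n(p)=0$, are then $\one\{t<0\}+o(1)$.

The admissible values of $p$ have spacing $d^{-k}=o(n^{-c})$, and $\Pr(\Sat)$ is nonincreasing in $p$. So the last conclusion extends to $|p-p_{cr}|>n^{-c}$. If $\alpha(4\gamma_1-\gamma_2)>1$, then $e_n(p)=o(1+v_n)$ can be dropped as before.
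\end{proof}

\section{Conclusions}

For all fixed $k\ge2$, $\alpha>0$ and $0<p<1$, the scaling window of model RB in $r$ spans $\Theta(1+v_n)$ constraints. Its shape is Gumbel for $\alpha\gamma_2>1$ and Gaussian for $\alpha\gamma_2<1$. For $\alpha\gamma_1<1$ it lies $(1+o(1))b_n/L$ constraints below the first moment bound.

Two questions remain when $\alpha(4\gamma_1-\gamma_2)\le1$. There we know the width, the shape and the leading displacement of the window in $r$, but our error bound for the center $a_n$ exceeds the width. An explicit center would presumably involve groups of adjacent unfrozen variables. In the same range, Theorem \ref{pthm} locates the window in $p$ but does not determine its width, which would require control of the dependence of $a_n$ on $p$.

\end{document}
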